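# The Weakest Link Decides: Noise Limits for Data-Driven Stabilisation of Unstable Single-Channel Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate data must be if one linear time-invariant controller is to stabilise every $N$-stage cascade consistent with them. The stages may differ and have any order. We assume that their states are measured, that they are joined by scalar signals, and that they have no poles or zeros on the unit circle. To each link we attach a Sylvester equation that couples the zeros upstream with the unstable poles downstream. For an unstable, stabilisable cascade, the largest of these solutions determines the tolerable noise, up to a factor $N$ and constants that involve one stage at a time. The test and the controller are computed from the data. For identical stages we obtain the exact exponential rate at which the tolerable noise decays. For first-order stages with pole $a>1$ this rate is $\operatorname{arccosh}a$. In that case we also find the exact rate for static gains, show that it is strictly larger, and show that controllers of order $o(N)$ do not improve it.

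**Index Terms.** Cascade systems, data-driven control, fundamental limitations, robust control, Sylvester equation.

## I. Introduction

When a system $(A_1,B_1,C_1)$ drives a system $(A_2,B_2)$, the Sylvester equation
$$A_2\Upsilon-\Upsilon A_1=-B_2C_1 \tag{1}$$
gives the coordinate $x_2-\Upsilon x_1$ on which the forwarding method is built. Mao, Williams, Mylvaganam and Scarciotti [1] solve (1) from data. Under rank conditions, they stabilise a cascade of $N$ stages from a number of noise-free samples that does not grow with $N$. Their noise analysis covers two stages. It gives sufficient conditions, one of which cannot be evaluated from the data.

This leaves open how much noise a long cascade can tolerate, and which design tolerates the most. We answer these questions for single-channel cascades without poles or zeros on the unit circle. The answer is again given by (1), now applied to two lossless systems, one on each side of a link.

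*Noise limits in data-driven control:* Data are called informative when one controller works for all the systems that explain them [2]. For an unstructured system, informativity for quadratic stabilisation is characterised by a linear matrix inequality [3]. With structure, sufficient conditions are given in [4]. Exact noise limits for a single scalar plant are obtained in [5]. Examples in [6], [7] show that learning a static gain can be exponentially hard in the dimension. Controller memory removes the co-stabilisation obstruction for the pair of systems in [7], and the quantitative role of memory is posed as an open question in [8]. These works do not give the noise limit of a given long cascade.

*Classical limitations:* For a single loop, the optimal gain margin is the value of an interpolation problem [9], [10]. That value is given by Sarason's theorem [11]; see [12] for an explicit formula. We use these ideas at one link at a time. The new point is that a single controller meets the limits of all $N$ links at once. Sensitivity trade-offs for strings of locally controlled subsystems, a different setting, are studied in [13].

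**Contributions.** All controllers in this article are linear and time-invariant.

- **(I)** For the cascades described above, we give a necessary condition and a sufficient condition for informativity, both computable from data. They locate the tolerable noise of an unstable cascade within a factor $N$ and single-stage constants (Theorem 4).
- **(II)** For identical unstable stages, we find the exact exponential decay rate of the tolerable noise. Controllers of order $O(N)$ attain it (Theorem 5). The same rate gives a lower bound on the signal energy needed under Gaussian noise (Corollary 7).
- **(III)** For identical first-order stages with pole $a>1$, we find the exact rate for static gains, which include the forwarding laws of [1], and for controllers of order $o(N)$ (Theorem 9). As $a\downarrow1$ it has order $1/\log(1/(a-1))$, whereas the optimal rate has order $\sqrt{a-1}$.
- **(IV)** For vector-valued links, we prove a weaker necessary condition and show that the characterisation in (I) can fail (Section IV-C).

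**Organisation.** Section II collects the preliminaries. Section III proves the weakest-link theorem. Section IV treats long cascades, low-order controllers and vector-valued links, and ends with an example. Section V concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the spectral norm, $\operatorname{col}$ denotes vertical concatenation, and $\iota$ is the imaginary unit. For an experiment of length $\tau$, $X_-=[x(0)\ \cdots\ x(\tau-1)]$ and $X_+=[x(1)\ \cdots\ x(\tau)]$, and likewise for other signals. Transfer functions are viewed as functions of $z$ or of $w=1/z$. A function is *stable* if it is bounded and holomorphic in $|w|<1$, and $\|\cdot\|_\infty$ is its supremum there. Blaschke products are finite, have real coefficients and are written in $w$. We say that $\theta$ *divides* $f$ if $f/\theta$ is stable. Empty products equal one.

## II. Preliminaries

### A. The Sylvester Equation and Lossless Cascades

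Let $\theta$ and $\beta$ be Blaschke products with no common zero. A *separator* of $(\theta,\beta)$ is a stable function $T$ such that $\theta$ divides $T$ and $\beta$ divides $1-T$. Let $\gamma(\theta,\beta)$ be the infimum of $\|T\|_\infty$ over all separators. If $\beta$ is constant, then $T=0$ is a separator and $\gamma=0$.

Every Blaschke product $\theta$ has a minimal realisation $(A_\theta,B_\theta,C_\theta,D_\theta)$ whose system matrix is orthogonal. The next lemma restates a classical result in these terms.

**Lemma 1.** *Suppose that $\theta$ and $\beta$ are not constant, and let $\Upsilon$ solve*
$$A_\beta\Upsilon-\Upsilon A_\theta=-B_\beta C_\theta. \tag{2}$$
*Then $\gamma(\theta,\beta)=\sqrt{1+\|\Upsilon\|^2}$, and a real rational separator attains this value. Moreover, every separator satisfies $\|1-T\|_\infty\ge\gamma(\theta,\beta)$.*

*Proof.* Let $S$ be the compression of multiplication by $w$ to $H^2\ominus\theta\beta H^2$. Sarason's theorem [11] states that, for stable $f$, the minimum of $\|f+\theta\beta h\|_\infty$ over stable $h$ equals $\|f(S)\|$. It also states that the minimising function $f+\theta\beta h$ is rational.

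The series connection of the two realisations is an orthogonal realisation of $\theta\beta$. Its state matrix is
$$\mathcal A=\begin{bmatrix}A_\theta&0\\ B_\beta C_\theta&A_\beta\end{bmatrix}.$$
If $\mathcal C$ is its output matrix, then $x\mapsto\mathcal C(I-w\mathcal A)^{-1}x$ is a unitary equivalence between $\mathcal A$ and $S^*$.

Take for $f$ a real polynomial separator, obtained by Hermite interpolation. Then $f(\mathcal A)$ is the spectral projector $(x_1,x_2)\mapsto(0,x_2-\Upsilon x_1)$. This projector and its complement both have norm $\sqrt{1+\|\Upsilon\|^2}$. Apply Sarason's theorem to $f$ and to $1-f$. Averaging a minimiser $T(w)$ with $\overline{T(\bar w)}$ makes it real. ∎

### B. Cascades Consistent with Noisy Data

Consider the cascade
$$x_i(k+1)=A_ix_i(k)+B_iy_{i-1}(k)+d_i(k),\qquad y_i(k)=C_ix_i(k), \tag{3}$$
for $i=1,\dots,N$, with $x_i(k)\in\mathbb R^{n_i}$ and input $y_0=u$. The signal $y_{m-1}$ is *link $m$*. Links are scalar except in Section IV-C. The states are measured and the matrices $C_i$ are known. The matrices $A_i,B_i$ are unknown, and the noise in the experiment satisfies $\|D_{i,-}\|\le\sigma_i$.

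Put $Z_i=\operatorname{col}(X_{i,-},Y_{i-1,-})$. The models of stage $i$ consistent with the data form the set
$$\mathcal S_i=\{[A\ \,B]:\ \|X_{i,+}-[A\ \,B]Z_i\|\le\sigma_i\}.$$

**Assumption 1.** Each $Z_i$ has full row rank, and each $\mathcal S_i$ is nonempty.

Let $R_i$ be the residual of the least-squares estimate of $[A_i\ B_i]$, and let $Q_i=\sigma_i^2I-R_iR_i^\top$. Since $R_iZ_i^\top=0$, a deviation $\Delta$ from this estimate is consistent exactly when $\Delta Z_iZ_i^\top\Delta^\top\preceq Q_i$. Hence $\mathcal S_i$ lies between two norm balls centred at the estimate, with radii
$$\varepsilon_i^-=\frac{\sqrt{\lambda_{\min}(Q_i)}}{\|Z_i\|},\qquad \varepsilon_i^+=\frac{\sqrt{\lambda_{\max}(Q_i)}}{\sigma_{\min}(Z_i)}. \tag{4}$$

A *controller* is a finite-dimensional linear time-invariant system with input $(x_1,\dots,x_N)$ and output $u$. It *stabilises* a cascade if the closed-loop state matrix is Schur. The data are *informative* if one controller stabilises every cascade in $\mathcal S_1\times\cdots\times\mathcal S_N$.

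## III. The Weakest-Link Theorem

### A. Problem Formulation

Fix a nominal cascade $(A_i,B_i,C_i)_{i=1}^N$. Its *noise margin* $\varepsilon^\star_M$ is the supremum of the $\varepsilon$ for which one controller of order at most $M$ stabilises all the cascades $[A_i\ B_i]+\Delta_i$ with $\|\Delta_i\|\le\varepsilon$. We write $\varepsilon^\star$ when the order is unrestricted.

**Remark 1.** Up to the conditioning of the matrices $Z_i$, the margin of the true cascade is the critical noise-to-signal ratio. Indeed, $\mathcal S_i$ lies in the ball of radius $2\sigma_i/\sigma_{\min}(Z_i)$ about the true stage. If $\|D_{i,-}\|\le\sigma_i/2$, it also contains the ball of radius $\sigma_i/(2\|Z_i\|)$.

The pole and zero polynomials of stage $i$ are
$$p_i(z)=\det(zI-A_i),\qquad q_i(z)=C_i\operatorname{adj}(zI-A_i)B_i.$$

**Assumption 2.** Each pair $(A_i,B_i)$ is stabilisable. No $p_i$ or $q_i$ vanishes on the unit circle. For $j<i$, the polynomials $q_j$ and $p_i$ have no common root in $|z|>1$.

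Let $\beta_i$ be the Blaschke product whose zeros are the reciprocals of the roots of $p_i$ in $|z|>1$. Define $\theta_i$ from $q_i$ in the same way, with an additional zero at $w=0$ of multiplicity $n_i-\deg q_i\ge1$. For link $m$, put
$$\theta_{<m}=w\,\theta_1\cdots\theta_{m-1},\qquad \beta_{\ge m}=\beta_m\cdots\beta_N,\qquad \gamma_m=\gamma(\theta_{<m},\beta_{\ge m}),$$
and set $\gamma_{N+1}=0$. By Lemma 1, each nonzero $\gamma_m$ is obtained from one Sylvester equation.

A controller of order $M$ can be written as
$$k_0(z)u=-\sum_{j=1}^Nk_j(z)x_j.$$
Here $k_0$ is its characteristic polynomial, and the $k_j$ are polynomial rows of degree at most $M$. Conversely, the observer form realises any such equation with $k_0$ monic of degree $M$. A Schur complement gives the closed-loop characteristic polynomial $\chi=\sum_{j=0}^N\chi_j$, where
$$\chi_0=k_0\prod_{i=1}^Np_i,\qquad \chi_j=k_j\operatorname{adj}(zI-A_j)B_j\prod_{i<j}q_i\prod_{i>j}p_i\quad(j\ge1). \tag{5}$$
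In particular, the last condition in Assumption 2 is necessary for stabilisation.

### B. The Limit Imposed by One Link

The following argument adapts the conformal mapping method of [9], [10] to an interior link.

**Lemma 2.** *Suppose that Assumption 2 holds. If a controller stabilises the cascade with $B_m$ replaced by $(1+t)B_m$, for every $t\in[-\delta,\delta]$, then $\delta\gamma_m<2$.*

*Proof.* We may assume that $\delta>0$ and that $\beta_{\ge m}$ is not constant. Then $\delta<1$, because $t=-1$ disconnects an unstable mode. Define the stable function
$$T_m=\frac1\chi\sum_{j\ge m}\chi_j. \tag{6}$$

For $j\ge m$, the polynomial $\chi_j$ contains the factor $\prod_{i<m}q_i$. Its degree is at most $\deg\chi-1-\sum_{i<m}(n_i-\deg q_i)$. For $j<m$, the polynomial $\chi_j$ contains $\prod_{i\ge m}p_i$. Thus $T_m$ is a separator of $(\theta_{<m},\beta_{\ge m})$.

The perturbed characteristic polynomial is $\chi\,(1+tT_m)$. Hence, for $|w|\le1$, the function $T_m$ takes its values in
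$$\Omega=\mathbb C\setminus\{s\in\mathbb R:|s|\ge1/\delta\}.$$
The map $\omega\mapsto2\omega/(\delta(1+\omega^2))$ takes the unit disc conformally onto $\Omega$. Let $\varphi$ be its inverse and put $c=\varphi(1)$. Then $\varphi(0)=0$ and $\delta=2c/(1+c^2)<2c$. The function $\varphi(T_m)/c$ is again a separator, and its norm is at most $1/c$. Therefore $\gamma_m\le1/c<2/\delta$. ∎

### C. One Controller for All Links

The functions (6) all come from the same closed loop, so one might expect them to constrain each other. We now show that a controller can be assembled from separators chosen independently at every link.

Choose local gains $K_i$ such that $A_i+B_iK_i$ is Schur, and define
$$\Phi_i=(zI-A_i-B_iK_i)^{-1},\qquad \mathcal D_i=1+K_i\Phi_iB_i,\qquad \mathcal N_i=C_i\Phi_iB_i.$$
The functions $\mathcal D_i$ and $\mathcal N_i$ equal $p_i$ and $q_i$, respectively, divided by $\det(zI-A_i-B_iK_i)$. With $W_i=\operatorname{col}(\Phi_iB_i,\mathcal D_i)$, put
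$$\kappa_i=2\max_{|z|=1}\max\left\{\|\operatorname{col}(I,K_i)\Phi_i\|,\ \frac{\|K_i\Phi_i\|\|W_i\|}{|\mathcal D_i|},\ \frac{\|C_i\Phi_i\|\|W_i\|}{|\mathcal N_i|}\right\}.$$
This number is finite and involves stage $i$ only.

For each $m$, let $T_m$ be any real rational separator of $(\theta_{<m},\beta_{\ge m})$. Set $T_0=1$ and $T_{N+1}=0$. For $0\le m\le N$, define
$$g_m=\prod_{1\le j<m}\mathcal N_j\prod_{j>m}\mathcal D_j,\qquad F_m=\frac{T_m-T_{m+1}}{g_m}.$$
The controller is
$$\sum_{m=0}^NF_m(z)v_m=0,\qquad v_0=u,\qquad v_m=y_{m-1}-K_mx_m. \tag{7}$$

**Lemma 3.** *Suppose that Assumption 2 holds. The functions $F_m$ are stable, and (7) defines a controller whose order is the degree of their common denominator. If*
$$\sum_{i=1}^N\kappa_i\varepsilon_i\big(1+\|T_i\|_\infty+\|T_{i+1}\|_\infty\big)<\log2, \tag{8}$$
*then this controller stabilises every cascade with $\|\Delta_i\|\le\varepsilon_i$.*

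*Proof.* *(Realisation)* For $m\ge1$, the difference $T_m-T_{m+1}$ is divisible by both $\theta_{<m}$ and $\beta_{\ge m+1}$, which have no common zero. Also, $1-T_1$ is divisible by $\beta_{\ge1}$. These factors contain all the zeros of the respective $g_m$ in $|w|\le1$. Hence every $F_m$ is stable.

Write $F_m=f_m/f$, with $f$ a monic Schur polynomial in $z$. The input $u$ appears only in $v_0$ and $v_1$. Since $F_0=1$ and $F_1=0$ at $z=\infty$, the polynomial $k_0=f_0+f_1$ is monic of degree $\deg f$. Thus (7) is a controller of that order.

*(One stage)* Mark perturbed quantities with a tilde, keeping the same $K_i$. Then
$$\tilde W_i=W_i+\operatorname{col}(I,K_i)\Phi_i\Delta_i\tilde W_i.$$
By (8), $\kappa_i\varepsilon_i<1$, so the loop gain in this equation is below $1/2$. The small-gain theorem shows that $\tilde A_i+\tilde B_iK_i$ is Schur. Moreover, $\|\tilde W_i\|\le2\|W_i\|$ on the unit circle. We have
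$$\tilde{\mathcal D}_i-\mathcal D_i=K_i\Phi_i\Delta_i\tilde W_i,\qquad \tilde{\mathcal N}_i-\mathcal N_i=C_i\Phi_i\Delta_i\tilde W_i.$$
Therefore, on the unit circle,
$$|\tilde{\mathcal D}_i/\mathcal D_i-1|\le\kappa_i\varepsilon_i,\qquad |\tilde{\mathcal N}_i/\mathcal N_i-1|\le\kappa_i\varepsilon_i. \tag{9}$$

*(The whole cascade)* In the perturbed cascade, $y_{i-1}=\tilde{\mathcal D}_iv_i$ and $y_i=\tilde{\mathcal N}_iv_i$. The transfer function from $u$ to $v_m$ is thus $\tilde g_m/\tilde g_0$. Put $\Xi=\sum_mF_m\tilde g_m$, which is stable. The closed-loop characteristic polynomial is
$$f\,\frac{\Xi}{\tilde g_0}\prod_i\tilde p_i=f\,\Xi\prod_i\det(zI-\tilde A_i-\tilde B_iK_i).$$
It remains to show that $\Xi$ has no zero in $|z|\ge1$.

Let $r_m=\tilde g_m/g_m$. Summation by parts gives
$$\Xi=\sum_{m=0}^N(T_m-T_{m+1})r_m=r_0+\sum_{m=1}^NT_m(r_m-r_{m-1}).$$
The products $r_m$ and $r_{m-1}$ differ in one factor. The first contains $\tilde{\mathcal N}_{m-1}/\mathcal N_{m-1}$, read as $1$ if $m=1$, where the second contains $\tilde{\mathcal D}_m/\mathcal D_m$. Put $s=\sum_i\kappa_i\varepsilon_i$ and $\kappa_0\varepsilon_0=0$. By (9), on the unit circle,
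$$|r_0-1|\le e^s-1,\qquad |r_m-r_{m-1}|\le e^s(\kappa_{m-1}\varepsilon_{m-1}+\kappa_m\varepsilon_m).$$
Write the left-hand side of (8) as $s+s'$. Then
$$|\Xi-1|\le e^s(1+s')-1\le e^{s+s'}-1<1.$$
By the maximum principle, this holds throughout $|z|\ge1$. ∎

We can now state the main result.

**Theorem 4.** *Consider a cascade (3) with scalar links. Suppose that the data satisfy Assumption 1 and that the least-squares model satisfies Assumption 2. Compute $B_i$, $\kappa_i$ and $\gamma_i$ from that model.*

*(i) If the data are informative, then $\varepsilon_i^-\gamma_i<2\|B_i\|$ for every $i$.*

*(ii) If $\sum_i\kappa_i\varepsilon_i^+(1+\gamma_i+\gamma_{i+1})<\log2$, then the data are informative. The controller (7), built from separators of least norm, stabilises every consistent cascade.*

*Moreover, let any cascade with scalar links satisfy Assumption 2 and have an unstable stage. Put $\Gamma=\max_m\gamma_m$. Then*
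$$\frac{\log2}{3N\max_i\kappa_i}\cdot\frac1\Gamma\ \le\ \varepsilon^\star\ \le\ 2\max_i\|B_i\|\cdot\frac1\Gamma. \tag{10}$$

*Proof.* The ball of radius $\varepsilon$ about $[A_i\ B_i]$ contains $[A_i\ \,(1+t)B_i]$ for $|t|\le\varepsilon/\|B_i\|$. Thus Lemma 2 gives the upper bound in (10) and, with (4), claim (i). Lemmas 1 and 3, with (4), give (ii). They also give the lower bound in (10), because $\Gamma\ge1$ when a stage is unstable. ∎

**Remark 2.** The test uses only the data, the matrices $C_i$ and the noise bounds. It requires $N$ single-stage computations and at most $N$ equations of the form (2). The sufficient condition adds the contributions of the stages. Products of stage gains do not appear, since $\Gamma$ depends only on the unstable poles, the unstable zeros and the delays.

## IV. Long Cascades

The factor $N$ in (10) does not affect exponential rates. We now compute these rates.

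### A. The Optimal Rate for Identical Stages

Let every stage equal $(A,B,C)$, with Blaschke products $\theta$ and $\beta$. Put $G_\theta=-\log|\theta|$ and $G_\beta=-\log|\beta|$, and define
$$E=\sup_{0<\alpha<1}\ \sup_{\ell}\ \min_{w\in\ell}\big(\alpha G_\theta(w)+(1-\alpha)G_\beta(w)\big). \tag{11}$$
Here $\ell$ ranges over the polygonal paths in $|w|<1$ that join a zero of $\theta$ to a zero of $\beta$. The parameter $\alpha$ is the relative position of a link. If $\beta$ is not constant and shares no zero with $\theta$, then $0<E<\infty$. Finiteness holds because every path crosses a fixed cycle that separates the two sets of zeros.

**Theorem 5.** *Consider identical unstable stages with scalar links, satisfying Assumption 2 for every $N$. Then*
$$\lim_{N\to\infty}\frac1N\log\frac1{\varepsilon^\star}=E.$$
*The same limit holds for $\varepsilon^\star_{cN}$, with an integer $c$ that depends only on the stage.*

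*Furthermore, let $0<\eta<E$. For all large $N$ there is a link $m$ such that no controller stabilises the three cascades in which $B_m$ is multiplied by $1$ and by $1\pm e^{-(E-\eta)N}$.*

*Proof.* *(Necessity)* Fix a small $h>0$. Choose $\alpha$ and $\ell$ for which the minimum in (11) exceeds $E-h$. Choose $r<1$ such that $\ell$ lies in $|w|<r$ and $|\theta|,|\beta|\ge e^{-h}$ on $|w|=r$. Let $m=\lfloor\alpha N\rfloor$.

Suppose that a controller stabilises the three cascades with multipliers $1$ and $1\pm\delta$, and let $T_m$ be as in (6). Then $\delta T_m$ vanishes at $w=0$ and omits $\pm1$ in the unit disc. By Schottky's theorem, such functions are uniformly bounded on each compact subset of the disc. Cauchy's estimate then gives $|T_m'|\le C/\delta$ on $|w|=r$. Here the derivative is taken in $w$, and $C$ depends only on $r$.

Since $T_m$ is a separator, $T_m'/(\theta^{m-2}\beta^{N-m})$ is holomorphic in the disc. The maximum principle yields
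$$|T_m'|\le \frac C\delta\, e^{hN}|\theta|^{m-2}|\beta|^{N-m}\qquad\text{for }|w|\le r.$$
For large $N$, the product of the last two factors is at most $e^{-(1-h)(E-h)N}$ on $\ell$. Along $\ell$, the function $T_m$ goes from $0$ to $1$. Integrating gives
$$\delta\le C\operatorname{length}(\ell)\,e^{hN-(1-h)(E-h)N}.$$
Taking $h$ small proves the last claim. It also shows that the lower limit is at least $E$.

*(Sufficiency)* Let $\Theta_m=w\theta^{m-1}\beta^{N-m+1}$, and let $P_m$ be the sum of the principal parts of $1/\Theta_m$ at the zeros of $\beta$. Then $T_m=\Theta_mP_m$ is a real rational separator for link $m$. We bound its norm.

Fix an integer $J\ge1$ and $h>0$. For $0\le j\le J$, put
$$V_j=\frac{(j+1)G_\theta+(J-j+1)G_\beta}{J+2}.$$
Choose $E'\in(E,E+h)$ that is a regular value of every $V_j$. The set $\{V_j>E'\}$ is relatively compact in the disc. By (11), none of its components contains zeros of both $\theta$ and $\beta$. Let $L_j$ be the boundary of the components that contain zeros of $\beta$. For $|w|=1$,
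$$P_m(w)=\frac1{2\pi\iota}\oint_{L_j}\frac{d\xi}{\Theta_m(\xi)(w-\xi)}.$$

Let $N\ge J$ and $j=\lfloor Jm/N\rfloor$. Since $|\theta(\xi)|\le|\xi|$, on $L_j$ we have
$$-\log|\Theta_m|\le mG_\theta+(N-m+1)G_\beta\le N(1+2/J)E'.$$
The finitely many cycles $L_j$ do not depend on $N$. Hence $\|T_m\|_\infty\le C'e^{N(1+2/J)E'}$ for all $m$, with $C'$ independent of $N$. Apply Lemma 3 with the same local gain at every stage, and then let $h\to0$ and $J\to\infty$. The upper limit is at most $E$.

Finally, the poles of all the resulting $F_m$ lie in a fixed finite set and have multiplicity $O(N)$. The controller therefore has order $O(N)$. ∎

The rate has a closed form for the first-order cascade
$$x_i(k+1)=ax_i(k)+x_{i-1}(k),\qquad x_0=u,\qquad a>1. \tag{12}$$

**Corollary 6.** *For (12), $E=\operatorname{arccosh}a$. That is,*
$$\varepsilon^\star=\big(a+\sqrt{a^2-1}\big)^{-N+o(N)}.$$

*Proof.* Here $\theta=w$ and $\beta=(1-aw)/(a-w)$. Let $w_*=a-\sqrt{a^2-1}$, the hyperbolic midpoint of $0$ and $1/a$. Every path from $0$ to $1/a$ contains a point where $|\theta|=|\beta|$. By the hyperbolic triangle inequality, this common value is at least $w_*$. Thus $E\le-\log w_*$.

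On the segment $[0,1/a]$, the product $\theta\beta$ has maximum $w_*^2$, attained at $w_*$. This path and $\alpha=1/2$ give equality. ∎

Because only three cascades are needed in Theorem 5, the limit also applies to random noise.

**Corollary 7.** *Under the assumptions of Theorem 5, let the $d_i(k)$ be independent, zero-mean and Gaussian with covariance $\sigma^2I$, and fix the initial state. Consider any finite experiment, possibly adaptive, followed by any rule that returns a controller. Suppose that the controller is stabilising with probability at least $3/4$ whenever a single $B_m$ is multiplied by a factor in $[1/2,3/2]$. Then, for $0<\eta<E$ and all large $N$, some link of the nominal cascade satisfies*
$$\mathbb E\sum_ky_{m-1}(k)^2\ge\frac{\sigma^2}{16\|B\|^2}\,e^{2(E-\eta)N}.$$

*Proof.* Take the three cascades of Theorem 5, with $\delta=e^{-(E-\eta)N}$, and call the left-hand side $\mathcal E$. The Kullback–Leibler divergence of the nominal data law from either perturbed law is $\delta^2\|B\|^2\mathcal E/(2\sigma^2)$. If the claim fails, Pinsker's inequality makes both total variation distances smaller than $1/8$. Under the nominal law, the three failure probabilities then sum to less than $1/4+3/8+3/8=1$. Hence some controller stabilises all three cascades, a contradiction. ∎

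### B. Static Gains and Controllers of Low Order

We now find what low-order controllers can achieve for (12). For $|z|=1$, put
$$\rho(z)=|z-a|,\qquad \zeta(z)=a+\rho(z).$$
Consider the Markov chain on the unit circle that moves from $z$ to $e^{\iota\phi}$ with the Poisson density
$$\frac{\zeta(z)^2-1}{2\pi|\zeta(z)-e^{\iota\phi}|^2}.$$
This density is bounded above and away from zero. The chain therefore has a unique invariant probability measure $\mu$, which has a bounded density. Define
$$E_0(a)=\int\log\zeta\,d\mu.$$

The key step is a conservation law that holds wherever the closed-loop poles are placed. It compares a polynomial at two points equidistant from $a$. Comparisons of this kind are familiar for polynomials with positive coefficients [14].

**Lemma 8.** *Every Schur polynomial $\chi$ satisfies*
$$\int\log\left|\frac{\chi(\zeta(z))}{\chi(z)}\right|d\mu(z)=E_0(a)\deg\chi. \tag{13}$$

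*Proof.* It suffices to take $\chi=z-\lambda$ with $|\lambda|<1$. The function $\log|z-\lambda|-\log|z|$ is harmonic in $|z|\ge1$, including infinity. Hence the Poisson average of $\log|z-\lambda|$ from $\zeta$ equals $\log|\zeta-\lambda|-\log\zeta$. Integrate against $\mu$ and use invariance. ∎

**Theorem 9.** *Consider the cascade (12). There is a constant $C$, depending only on $a$, such that for $0\le M\le N$,*
$$\left|\log\frac1{\varepsilon^\star_M}-NE_0(a)\right|\le C(M+1)\log\frac{6N}{M+1}. \tag{14}$$
*In particular, $\varepsilon_0^\star=e^{-NE_0(a)+O(\log N)}$, and the rate remains $E_0(a)$ whenever $M=o(N)$. Moreover, $E_0(a)>\operatorname{arccosh}a$. For $1<a\le3/2$, the product $E_0(a)\log\frac1{a-1}$ lies between two positive absolute constants.*

*Proof.* Constants $C$ depend only on $a$. By (5), $\chi=\sum_{j=0}^Nk_j(z)(z-a)^{N-j}$, with $\deg k_j\le M$.

*(Necessity)* Suppose that a controller of order $M$ tolerates errors of size $\varepsilon>0$. Necessarily $\varepsilon<1$. Use the notation of Lemma 2 with $\delta=\varepsilon$. Schwarz's lemma gives $|\varphi(T_m(z))|\le1/|z|$, and so $|T_m(z)|\le2/(\varepsilon(|z|-1))$. Taking differences of consecutive $T_m$, we obtain
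$$|k_j(z)|\,|z-a|^{N-j}\le\frac4{\varepsilon h}|\chi(z)|\qquad\text{for }|z|\ge1+h. \tag{15}$$
Here $0<h\le h_0:=\min\{1,(a-1)/6\}$.

Fix $z$ on the unit circle, put $r=1+2h$, and consider the disc of radius $h^2$ about $rz$. For $z'$ in this disc, $|z'|\ge1+h$ and $|z'-a|\ge e^{-Ch}\rho(z)$. The roots of $\chi$ are at distance at least $2h$ from $rz$, so also
$$|\chi(z')|\le(1+h/2)^{N+M}|\chi(rz)|.$$
Thus (15) gives, throughout the disc,
$$|k_j(z')|\le\frac4{\varepsilon h}\,e^{ChN}\rho(z)^{j-N}|\chi(rz)|.$$

Since $\deg k_j\le M$, the value $|k_j(r\zeta(z))|$ is at most $(C/h^2)^M$ times the maximum of $|k_j|$ on the disc. Also, $|r\zeta(z)-a|\le e^{Ch}\rho(z)$. Summing over $j$ gives
$$|\chi(r\zeta(z))|\le\frac{4(N+1)}{\varepsilon h}\left(\frac C{h^2}\right)^Me^{ChN}|\chi(rz)|.$$
Apply Lemma 8 to the Schur polynomial $z\mapsto\chi(rz)$:
$$(N+M)E_0\le\log\frac1\varepsilon+\log\frac{4(N+1)}h+M\log\frac C{h^2}+ChN.$$
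The choice $h=h_0(M+1)/(2N)$ gives one side of (14). Controllers of lower order are covered by adding decoupled stable states.

*(Sufficiency)* It is enough to construct a static gain $u=-\sum_jk_jx_j$. Let $\mathcal K$ be the box
$$k_0=1,\qquad 0\le k_j\le\binom Nj(a+1)^j\quad(1\le j\le N).$$
For $k\in\mathcal K$, the function $\sum_jk_j^2|z-a|^{2(N-j)}$ is a strictly positive trigonometric polynomial of degree exactly $N$. By the Fejér–Riesz theorem, it equals $c^2|\hat\chi(z)|^2$ for a unique $c>0$ and a unique real monic Schur polynomial $\hat\chi$ of degree $N$. These depend continuously on $k$.

Expand $\hat\chi=\sum_j\hat k_j(z-a)^{N-j}$. Each root $\lambda$ of $\hat\chi$ satisfies $\operatorname{Re}(a-\lambda)>0$ and $|a-\lambda|<a+1$, so $\hat k\in\mathcal K$. By Brouwer's theorem, the map $k\mapsto\hat k$ has a fixed point. For that gain, $\chi$ is Schur and
$$\sum_jk_j^2\rho(z)^{2(N-j)}=c^2|\chi(z)|^2\qquad\text{for }|z|=1.$$
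The $k_j$ are nonnegative, so
$$c\,|\chi(z)|\le\sum_jk_j\rho(z)^{N-j}=\chi(\zeta(z))\le\sqrt{N+1}\,c\,|\chi(z)|. \tag{16}$$
Lemma 8 and the first inequality give $c\le e^{NE_0}$.

With perturbed poles $a_i$ and input gains $b_i$, the characteristic polynomial is
$$\sum_jk_j\prod_{i\le j}b_i\prod_{i>j}(z-a_i).$$
On the unit circle, each term has relative error at most $(1+C\varepsilon)^N-1$. By (16) and Rouché's theorem, this polynomial is Schur whenever
$$\sqrt{N+1}\,e^{NE_0}\big((1+C\varepsilon)^N-1\big)<1.$$
Hence $\varepsilon_M^\star\ge\varepsilon_0^\star\ge C^{-1}N^{-3/2}e^{-NE_0}$. This proves (14).

*(Strict gap)* Let $b=\sqrt{a^2-1}$ and apply (13) to $\chi=z(z-1/a)$. On the unit circle, $|z-1/a|=\rho/a$. Therefore
$$2E_0=\int\log\frac{(a+\rho)(b^2+a\rho)}\rho\,d\mu=\int\log\left((a+b)^2+\frac{a(\rho-b)^2}\rho\right)d\mu. \tag{17}$$
Since $\mu$ has a density, $E_0>\log(a+b)=\operatorname{arccosh}a$.

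*(Weak instability)* Let $\eta=a-1\le1/2$. Apply (13) to $\chi=z-1+t$ and integrate against $dt/t$ on $[\eta,1]$. This gives
$$E_0\log\frac1\eta=\int I\,d\mu,\qquad I(z)=\int_\eta^1\log\frac{\eta+\rho+t}{|z-1+t|}\,\frac{dt}t.$$
With $s=|z-1|$, we have $|z-1+t|^2=s^2(1-t)+t^2$ and $\max\{s,\eta\}\le\rho\le s+\eta$.

The logarithm in $I$ is at least $\log\big((\rho+t)/\sqrt{\rho^2+t^2}\big)$, which is nonnegative. Put $t_0=\min\{\rho,1/2\}$. The interval $[t_0,2t_0]$ lies in $[\eta,1]$, and $1/5\le t/\rho\le2$ on it. Hence $I$ is bounded below by a positive absolute constant.

The same logarithm is at most
$$\log\left(1+\frac{2\eta}t\right)+\log\frac{s+t}{\sqrt{s^2+t^2}}-\frac12\log(1-t).$$
The integral of each term against $dt/t$ on $[\eta,1]$ is bounded independently of $s$ and $\eta$. This completes the proof. ∎

**Remark 3.** The forwarding law of [1] is a static gain. For (12), no choice of its local gains, and no way of computing them from data, gives a rate below $E_0(a)$. By Theorems 5 and 9, an order proportional to $N$ is both necessary and sufficient to attain $\operatorname{arccosh}a$.

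### C. Vector-Valued Links

A necessary condition survives when the links are vectors, as in the general model of [1], where $C_i=I$.

**Lemma 10.** *Allow links of any dimension. Let link $m$ have dimension $r$, and suppose that $\beta_{\ge m}$ is not constant. If a controller stabilises the cascade with $B_m$ replaced by $(1+t)B_m$ for all $|t|\le\delta$, then*
$$\delta<2\,\gamma(w^m,\beta_{\ge m})^{-1/r}.$$
*In particular, $\delta<2|\lambda|^{-m/r}$ for every eigenvalue $\lambda$ of $A_m,\dots,A_N$ with $|\lambda|>1$.*

*Proof.* As before, we may take $0<\delta<1$. Add a signal at the input of stage $m$, and let $-T$ be the closed-loop transfer matrix from that signal to $y_{m-1}$. The signal takes at least $m$ steps to return, so $T=O(w^m)$. The perturbed characteristic polynomial is $\chi\det(I+tT)$. Hence the eigenvalues of $T$ lie in $\Omega$ for $|w|\le1$. Setting $t=-1$ in this identity shows that $\beta_{\ge m}$ divides $\det(I-T)$.

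With $\varphi$ and $c$ as in Lemma 2, let $\psi=(c-\varphi)/(1-c\varphi)$ and $f=\det\psi(T)$. Then $\|f\|_\infty\le1$ and $f=c^r+O(w^m)$. Since $\psi(1)=0$, the product $\beta_{\ge m}$ divides $f$. Thus $1-f/c^r$ is a separator of $(w^m,\beta_{\ge m})$, and Lemma 1 gives $\gamma\le c^{-r}$. The first claim follows from $\delta<2c$. The second follows from Schwarz's lemma, which gives $\gamma\ge|\lambda|^m$. ∎

**Remark 4.** The lower bound in (10) can fail for vector-valued links, because errors can open a parallel path. Take $C_i=I$ and $b=1/16$. For $i<N$, let $x_i\in\mathbb R^2$ and $A_i=0$, with $B_1=\operatorname{col}(b,0)$ and $B_i=\operatorname{diag}(b,1)$ otherwise. Let the last stage be scalar, with $A_N=2$ and $B_N=[b\ \ 0]$. Then $\gamma(w^m,\beta_{\ge m})=2^m\le2^N$.

Now replace the zero entries of $B_1$ and $B_N$ by $\delta$ and $-\delta$. The transfer function from $u$ to $x_N$ becomes $(b^N-\delta^2)/(z^{N-1}(z-2))$. At $\delta=4^{-N}$ the unstable mode is uncontrollable. Hence $\varepsilon^\star\le4^{-N}$, which is exponentially smaller than $2^{-N}$.

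### D. Example

Consider (12) with $a=5/4$. For a single stage, $A_\theta=0$, $C_\theta=1$, $A_\beta=4/5$ and $B_\beta=3/5$. Equation (2) gives $\Upsilon=-3/4$, so $\gamma_1=5/4$.

For $N$ stages, the last link has $\gamma_N=(5/4)^N$. This is the growth of one unstable mode during the delay of the chain. The middle link is much weaker, because many delays face many unstable poles there. Since $a+\sqrt{a^2-1}=2$, Corollary 6 gives $\varepsilon^\star=2^{-N+o(N)}$. Asymptotically, each stage costs one more bit of accuracy in the data.

For static gains, $\rho$ ranges over $[1/4,9/4]$, and (17) gives $2<e^{E_0}<2.3$. The relative gap widens without bound as $a\downarrow1$, the regime of fast sampling. By Theorem 9, the ratio $E_0(a)/\operatorname{arccosh}a$ then tends to infinity.

## V. Conclusion

For unstable, stabilisable single-channel cascades without poles or zeros on the unit circle, the weakest link determines the tolerable noise, up to a factor $N$ and single-stage constants. Each link is assessed by one Sylvester equation, and one explicit controller serves all links. For identical unstable stages the required accuracy grows exponentially with $N$, at the exact rate (11), even when the data record is short. For identical first-order stages with pole $a>1$, static gains need exponentially more accurate data than controllers of order $O(N)$.

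Matching bounds for vector-valued links, and the static rate for stages of higher order, remain open. The limits proved here concern linear time-invariant controllers. Nonlinear dynamic feedback can stabilise larger sets of systems [15].
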